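\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{lemma*}{Lemma}
\def\bs{\boldsymbol}

\title{A short proof of the equilibrium payoffs in General Lotto games with one-sided pre-allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitor who commits resources early gives her opponent time to see where they are. Chandan, Paarporn, Alizadeh and Marden modeled this situation as a two-stage General Lotto game, in which two players share the same battlefield values and only one can pre-allocate. They found the equilibrium payoff for all positive budgets and values. Their proof solves a nonlinear system for the second stage, and then maximizes a piecewise-defined, non-concave function of the pre-allocation. We give a self-contained proof of the same theorem that needs neither step. The opponent randomizes between staying out and matching the pre-allocation plus a uniformly distributed amount. Neither the cost of this reply nor the bound it secures depends on where the pre-allocated resources were placed. The theorem then follows from two affine bounds on the probability of winning a battlefield.
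\end{abstract}

\section{Introduction}

Many contests are partly prepared in public. Fortifications and installed security systems can be studied by an adversary well before an attack, whereas reserves can be deployed unpredictably. A planner who holds both kinds of resources needs to know where the visible ones should go, and how much they are worth once the adversary has adapted to them.

Chandan, Paarporn, Alizadeh and Marden \cite{CPAM} answered both questions for General Lotto games. In their model, player $A$ first spreads $P$ units over a set of battlefields, in view of player $B$. The players then make simultaneous randomized allocations from budgets $R_A$ and $R_B$. The main theorem of \cite{CPAM} gives the equilibrium payoff in closed form, and its proof shows that pre-allocating in proportion to the battlefield values is optimal.

Most of that proof is spent ruling out the other pre-allocations, each of which leads to a different second-stage game. In this paper we show that these games do not have to be solved. A single rule for $B$ holds $A$ to the claimed payoff in all of them.

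\smallskip\noindent\textbf{Our Contributions:}
We prove the main theorem of \cite{CPAM} under its original hypotheses: any number of battlefields, positive common values, positive budgets, and any positive relative quality of $B$'s resources (Theorem~\ref{thm:main}). The proof writes down one strategy for each player and checks that their guarantees coincide. It uses no derivatives, no minimax or fixed-point theorem, and no earlier result on Lotto games or auctions. A separate elementary argument, which the theorem does not need, shows that a subgame-perfect equilibrium also exists (Corollary~\ref{cor:spe}).

\smallskip\noindent\textbf{Related works:}
The earlier proofs known to us are those in \cite{CPAM} and in its extended version \cite{PCAM}; the survey \cite{PM} restates the result. Both proofs start from the work of Vu and Loiseau \cite{VL}, who describe second-stage equilibria through two nonlinear equations and show by a topological argument that these have a solution. They then divide the battlefields into two classes, solve the equations for each possible division, and examine the critical points and boundary behavior of the resulting payoff. Part~1 of our proof replaces this optimization with one inequality.

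Several of our ingredients are known. Bounding an opponent's winning probability by an affine function, by means of a uniform distribution, is the classical way to solve Lotto games without pre-allocations \cite{BC,Myerson,SP,Hart}. Scaling allocations by battlefield values is also standard \cite{KR}. Mixtures of an atom at zero and a shifted uniform distribution come from all-pay auctions with head starts \cite{Konrad,VL}. At the proportional pre-allocation, our strategies have the equilibrium marginals of \cite{VL}. For a single battlefield, this family of strategies is written out in \cite[Sec.~III]{JNH}, and the compact form of the payoff that appears in our Case~1 is in \cite[Thm.~3]{DPM}. The step we have not found elsewhere is to let $B$ keep the same participation probability and the same interval lengths after \emph{every} pre-allocation, and change only the shifts.

\section{Problem formulation}\label{sec:model}

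We recall the General Lotto game with pre-allocations (GL-P) from \cite{CPAM}. There are $n$ battlefields. Battlefield $b$ is worth $w_b>0$ to either player, and $W:=\sum_b w_b$. The budgets $P,R_A,R_B$ are positive, and one unit of $B$'s resources counts as $q>0$ units of $A$'s.

\smallskip\noindent-- \emph{Stage 1:}
Player $A$ commits to a vector $\bs p$ in $\Delta_n(P):=\{\bs p\in\mathbb R^n_+:\sum_b p_b=P\}$, and $B$ observes it.

\smallskip\noindent-- \emph{Stage 2:}
Each player $i\in\{A,B\}$ chooses $F_i$ in $\mathcal L(R_i)$, the set of distributions of $\bs x_i\in\mathbb R^n_+$ with $\mathbb E[\sum_b x_{i,b}]\le R_i$. The choices are simultaneous and the two draws are independent. The payoffs are\footnote{Ties go to $B$, as in \cite{CPAM}. Every bound below counts ties against the player whose strategy is being tested, so the results hold for any tie-breaking rule.}
\begin{equation}
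u_A(\bs p,F_A,F_B):=\sum_b w_b\Pr(p_b+x_{A,b}>qx_{B,b}),
\qquad u_B:=W-u_A .
\end{equation}

Since $B$ observes $\bs p$, a strategy for $B$ is a rule $\sigma:\Delta_n(P)\to\mathcal L(R_B)$. A triple $(\bs p^*,F_A^*,\sigma^*)$ is an \emph{equilibrium} if
\begin{equation}\label{eq:equilibrium}
u_A(\bs p,F_A,\sigma^*(\bs p))
\;\le\; u_A(\bs p^*,F_A^*,\sigma^*(\bs p^*))
\;\le\; u_A(\bs p^*,F_A^*,F_B)
\end{equation}
for all $\bs p\in\Delta_n(P)$, $F_A\in\mathcal L(R_A)$ and $F_B\in\mathcal L(R_B)$.

This covers both solution concepts that have been used for GL-P. The definition displayed in \cite{CPAM} is the special case in which $\sigma^*$ is constant. A \emph{subgame-perfect equilibrium}, as used in \cite{PCAM}, consists of a Nash equilibrium of Stage~2 for every $\bs p$, together with a $\bs p^*$ that maximizes $A$'s resulting payoff. Any such profile satisfies \eqref{eq:equilibrium}.

\section{Main results}

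The payoff formulas below are those of \cite[Thm.~III.1]{CPAM}.

\begin{theorem}\label{thm:main}
Let $P,R_A,R_B,q>0$ and $\bs w\in\mathbb R^n_{++}$. Then GL-P has an equilibrium, in the sense of \eqref{eq:equilibrium}, with $\bs p^*=(P/W)\bs w$. Every equilibrium gives player $A$ the following payoff $\pi_A^*$.
\begin{enumerate}
\item If $qR_B<P$, or if $qR_B\ge P$ and $R_A\ge\frac{2(qR_B-P)^2}{P+2(qR_B-P)}$, then
\begin{equation}\label{eq:payoff1}
\pi_A^*=W\left(1-\frac{qR_B}{2R_A}
\left(\frac{R_A+\sqrt{R_A(R_A+2P)}}{P+R_A+\sqrt{R_A(R_A+2P)}}\right)^{2}\right).
\end{equation}
\item In all other cases,
\begin{equation}\label{eq:payoff2}
\pi_A^*=W\,\frac{R_A}{2(qR_B-P)} .
\end{equation}
\end{enumerate}
\end{theorem}

\noindent The idea of the proof is that $B$ can cancel the whole pre-allocation by copying it, at a price $P/q$ that is the same for every $\bs p$. We let $B$ pay this price with a fixed probability, and add an ordinary uniform Lotto strategy on top whenever it does. This reply need not be optimal after a non-proportional $\bs p$, but it is enough to keep $A$ from earning more than $\pi_A^*$. The complete proof is in Appendix~A.

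The equilibrium outcome can also be supported by optimal play after every pre-allocation, as we show in Appendix~B.

\begin{corollary}\label{cor:spe}
Under the hypotheses of Theorem~\ref{thm:main}, GL-P has a subgame-perfect equilibrium with $\bs p^*=(P/W)\bs w$, and every subgame-perfect equilibrium gives player $A$ the payoff $\pi_A^*$.
\end{corollary}

\noindent\emph{Remark.} The payoff formulas apply to every equilibrium with constant $\sigma^*$, but existence requires that $B$ be allowed to react to $\bs p$. For example, take $\bs w=(\frac12,\frac12)$, $q=R_A=1$ and $P=R_B=12$, so that $\pi_A^*=\frac13$. Against a fixed $F_B$, the average payoff of $\bs p=(t,12-t)$ over $t\in[0,12]$ is at least $1-\frac1{24}\mathbb E[x_{B,1}+x_{B,2}]\ge\frac12$. Some $\bs p$ therefore earns more than $\frac13$, and no equilibrium has constant $\sigma^*$.

\section{Conclusion}

We obtained the equilibrium payoff of GL-P from one explicit strategy for each player. The non-concave first-stage problem never has to be analyzed, because the cost of matching a pre-allocation depends only on its total. This relies on the quality $q$ being the same on all battlefields. It would be interesting to find equally direct arguments for battlefield-dependent qualities, or for pre-allocation by both players.

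\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:main}}

Divide the values by $W$, and replace $\bs x_B$ and $R_B$ by $q\bs x_B$ and $qR_B$. We may then assume $W=q=1$. Let $\ell:=R_A+\sqrt{R_A(R_A+2P)}$. This is the positive root of $t^2=2R_A(P+t)$, and the other root is negative. Hence, for $t\ge0$,
\begin{equation}\label{eq:sign}
t^2-2R_A(P+t)\quad\text{has the same sign as}\quad t-\ell .
\end{equation}
Set
\[
L:=\max\{\ell,\;2(R_B-P)\},\qquad
\alpha:=\frac{2R_A}{L},\qquad
\beta:=\frac{R_B}{P+L/2}.
\]
Then $\alpha\le1$ because $L\ge\ell\ge2R_A$, and $\beta\le1$ because $L\ge2(R_B-P)$. The strategies are as follows, where each player draws its own $U$ uniformly from $[0,1]$.
\begin{itemize}
\item $(\bs p^*,F_A^*)$: player $A$ pre-allocates $P\bs w$. She then plays $\bs x_A=LU\bs w$ with probability $\alpha$, and $\bs 0$ otherwise.
\item $\sigma^*(\bs p)$: player $B$ plays $\bs x_B=\bs p+LU\bs w$ with probability $\beta$, and $\bs 0$ otherwise.
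\end{itemize}
The expected expenditures are $\alpha L/2=R_A$ and, for every $\bs p$, $\beta(P+L/2)=R_B$. So both strategies are feasible. Parts~1 and~2 compute what each one guarantees, and Part~3 shows that the guarantees agree.

\smallskip\noindent-- \textbf{Part 1 (player $B$'s guarantee):}
Fix any $\bs p$ and $\bs x_A$. When $B$ plays $\bs p+LU\bs w$, player $A$ wins or ties battlefield $b$ only if $w_bLU\le x_{A,b}$. This has probability at most $x_{A,b}/(w_bL)$. Her payoff against $\sigma^*(\bs p)$ is thus at most $1-\beta+\beta\sum_b x_{A,b}/L$. Taking expectations,
\begin{equation}\label{eq:upper}
u_A(\bs p,F_A,\sigma^*(\bs p))\;\le\;\overline V:=1-\beta\Big(1-\frac{R_A}{L}\Big)
\qquad\text{for all }\bs p\in\Delta_n(P),\ F_A\in\mathcal L(R_A).
\end{equation}

\smallskip\noindent-- \textbf{Part 2 (player $A$'s guarantee):}
Fix any $\bs x_B$, and write $x_{B,b}=w_by_b$. Under $(\bs p^*,F_A^*)$,
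\[
\Pr(p_b^*+x_{A,b}>x_{B,b})\;\ge\;\frac{2R_A}{L^2}\,(P+L-y_b).
\]
Indeed, for $P\le y_b\le P+L$, both sides equal $\alpha(P+L-y_b)/L$. For $y_b>P+L$, the right side is negative. For $0\le y_b<P$, the left side is $1$, and the right side is at most $2R_A(P+L)/L^2\le1$ by \eqref{eq:sign}. Multiplying by $w_b$, summing and taking expectations,
\begin{equation}\label{eq:lower}
u_A(\bs p^*,F_A^*,F_B)\;\ge\;\underline V:=\frac{2R_A}{L^2}\,(P+L-R_B)
\qquad\text{for all }F_B\in\mathcal L(R_B).
\end{equation}

\smallskip\noindent-- \textbf{Part 3 (the guarantees agree):}
The condition in item~1 of the theorem is equivalent to $2(R_B-P)\le\ell$. If $R_B<P$ both hold, and if $R_B\ge P$ the equivalence is \eqref{eq:sign} at $t=2(R_B-P)$.

\smallskip\noindent\underline{\textbf{Case 1} ($2(R_B-P)\le\ell$):}
Here $L=\ell$, so $L^2=2R_A(P+L)$. This gives
\[
\frac{2R_A}{L^2}=\frac1{P+L}
\qquad\text{and}\qquad
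1-\frac{R_A}{L}=\frac{P+L/2}{P+L}.
\]
Therefore
\[
\underline V=\overline V=1-\frac{R_B}{P+L}
=1-\frac{R_B}{2R_A}\Big(\frac{\ell}{P+\ell}\Big)^2,
\]
which is \eqref{eq:payoff1}.

\smallskip\noindent\underline{\textbf{Case 2} ($2(R_B-P)>\ell$):}
Here $L=2(R_B-P)$, so $\beta=1$ and $P+L-R_B=L/2$. Therefore $\underline V=\overline V=R_A/L$, which is \eqref{eq:payoff2}.

\smallskip
Let $V$ be the common value. By \eqref{eq:upper} and \eqref{eq:lower}, the triple $(\bs p^*,F_A^*,\sigma^*)$ has payoff $V$ and satisfies \eqref{eq:equilibrium}. If $(\bs p',F_A',\sigma')$ is any equilibrium, with payoff $\pi$ to player $A$, then
\[
V\;\le\;u_A(\bs p^*,F_A^*,\sigma'(\bs p^*))\;\le\;\pi\;\le\;u_A(\bs p',F_A',\sigma^*(\bs p'))\;\le\;V .
\]
Hence $\pi=V$. \qed

\subsection*{B. Proof of Corollary~\ref{cor:spe}}

The only additional fact needed is that every second-stage game has an equilibrium. This is due to Vu and Loiseau \cite{VL}, and we use their distributions. In the present one-sided setting, a change of parameters reduces their topological argument to the intermediate value theorem. We again assume $W=q=1$.

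\begin{lemma*}
Let $P,R_A,R_B>0$. For every $\bs p\in\Delta_n(P)$, Stage~2 has a Nash equilibrium.
\end{lemma*}

\begin{proof}
Let $z_b:=p_b/w_b$. For $\rho,K>0$, define
\[
m_b:=\max\{0,\,1-z_b/K\},\qquad
\alpha_b:=\min\{\rho,m_b\},\qquad
\beta_b:=\alpha_b/\rho .
\]
Independently on each battlefield $b$, let $A$ play $w_bK\alpha_bU$ with probability $\alpha_b$, and let $B$ play $p_b+w_bK\alpha_bU$ with probability $\beta_b$. Each plays $0$ otherwise. The expected expenditures are
\[
E_A=\frac K2\sum_b w_b\alpha_b^2,
\qquad
E_B=\frac1\rho\Big(E_A+\sum_b\alpha_bp_b\Big).
\]
Both are continuous in $(\rho,K)$. For fixed $\rho$, the function $E_A$ increases from $0$ to $\infty$ with $K$, strictly wherever it is positive. So $E_A=R_A$ has a unique solution $K(\rho)$. This solution is continuous in $\rho$, since the strict inequalities on either side of it persist under small changes of $\rho$. Along this curve, $R_A/\rho\le E_B\le(R_A+P)/\rho$. By the intermediate value theorem, some $\rho$ also gives $E_B=R_B$. Fix these parameters.

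Against $B$'s strategy, an allocation $w_bx$ wins or ties battlefield $b$ with probability at most $1-\beta_b+x/(\rho K)$. Against $A$'s strategy, an allocation $w_by$ wins or ties with probability $0$ if $y<z_b$, and at most $1-\alpha_b+(y-z_b)/K$ otherwise. In both cases this is at most $m_b-\alpha_b+y/K$. So any feasible replies by $A$ and $B$ earn at most
\[
C_A:=\sum_b w_b(1-\beta_b)+\frac{R_A}{\rho K}
\qquad\text{and}\qquad
C_B:=\sum_b w_b(m_b-\alpha_b)+\frac{R_B}{K},
\]
respectively. Since $z_b/K=1-m_b$ whenever $\beta_b>0$, the budget equations give
\[
\frac{R_A}{\rho K}+\frac{R_B}{K}
=\sum_b w_b\beta_b\Big(\alpha_b+\frac{z_b}{K}\Big)
=\sum_b w_b\beta_b(\alpha_b+1-m_b).
\]
Thus $C_A+C_B=1+\sum_b w_b(1-\beta_b)(m_b-\alpha_b)=1$, because each $b$ has $\beta_b=1$ or $\alpha_b=m_b$. The payoffs of the constructed pair also sum to $1$. They therefore equal $C_A$ and $C_B$, and neither player can improve.
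\end{proof}

Choose such an equilibrium for every $\bs p$, and let $v(\bs p)$ be its payoff to $A$. Player $B$ could deviate to $\sigma^*(\bs p)$, so $v(\bs p)\le V$ by \eqref{eq:upper}. After $\bs p^*$, player $A$ could deviate to $F_A^*$, so $v(\bs p^*)\ge V$ by \eqref{eq:lower}. Hence $\bs p^*$ maximizes $v$, and the profile is subgame-perfect. Every subgame-perfect equilibrium satisfies \eqref{eq:equilibrium}, so its payoff is $\pi_A^*$ by Theorem~\ref{thm:main}. \qed

\end{document}
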